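# Irrelevant Arms Can Reduce Regret: Sharp Bounds for Multi-armed Bandit with Non-equivalent Multiple Plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic bandit problem in which an agent fills $m$ slots with distinct arms, and each arm has a separate unknown mean in each slot. We ask whether an irrelevant arm, one that belongs to no optimal list, can lower the optimal coefficient of $\log T$ in the regret. Although its rewards carry no information about the other arms, a single irrelevant arm can divide this coefficient by a factor of order $m^{2/5}$. We prove that no collection of irrelevant arms can do more, by means of an explicit regret lower bound whose dependence on $m$ is sharp.

## 1 Introduction

In a multi-armed bandit with multiple plays, an agent repeatedly selects $m$ out of $N$ arms and observes their rewards. Anantharam, Varaiya and Walrand [1] found the optimal asymptotics of the regret when the order of the selected arms does not matter. Vorobev and Gusev [15] studied *non-equivalent* plays, where the reward of an arm depends on its slot, as it does for documents on a page or workers assigned to tasks. They call an arm *relevant* if it occurs in an optimal list and *irrelevant* otherwise.

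The explicit bounds in both papers are sums of positive terms, one for each irrelevant arm. The same is true for the position-based model [11] and for matroids [13, 14]. This suggests that irrelevant arms are only a burden, so that an agent could not be hurt by having them removed in advance. In linear bandits a suboptimal action can be useful, because its reward reveals information about better actions [12]. No such mechanism exists when all arm–slot means are unrelated, which is the uncorrelated-positions setting of [15].

That setting is a combinatorial semi-bandit on bipartite matchings. Its optimal regret coefficient is the value of an optimization problem of Graves–Lai type [4, 9], whose computation is studied in [6]. Explicit upper bounds in terms of the gaps, with logarithmic factors in $m$, are given in [7, 16], and [4] extracts a lower bound from families of disjoint alternatives. We know of no earlier work on how the optimal coefficient changes when irrelevant arms are added.

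In this paper we show that irrelevant arms can help, and we determine by how much. With only $m$ arms, every rearrangement must close up into cycles. A spare arm can fill a vacated slot, so a long chain of relevant arms can be shifted and tested in one step. The largest possible gain is $\Theta(m^{2/5})$. Section 2 describes the model, and Section 3 states and proves the bounds. Section 4 gives an algorithm attaining the optimal coefficient, so the gain is realized by an agent who does not know which arms are relevant.

## 2 Problem Formalization

There are slots $S=\{1,\dots,m\}$, where $m\ge2$, and arms $1,\dots,N$, where $N\ge m$. Arm $j$ has an unknown parameter $a_j=(\mu_{1j},\dots,\mu_{mj})\in\mathbb R^m$. We call $A=(a_1,\dots,a_N)$ an *instance*. A *list* is an injective map $\pi:S\to\{1,\dots,N\}$, and $\Pi$ is the set of lists. At step $t$ the agent chooses a list $\pi_t$, observes a reward in each slot, and receives the sum of these rewards.

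**Assumption 1.** *Uncorrelated positions: the reward of arm $j$ in slot $k$ is Gaussian with mean $\mu_{kj}$ and variance $1$, independently over slots and steps.*

This is the Gaussian case of the example accompanying Assumption 3 of [15]. Bernoulli rewards are treated in Corollary 1. Put

$$Reg(\pi)=\max_{\pi'\in\Pi}\sum_{k}\mu_{k\pi'(k)}-\sum_k\mu_{k\pi(k)},\qquad \mathbf{Reg}_T=\mathbb E\sum_{t\le T}Reg(\pi_t).$$

A strategy is *uniformly good* if $\mathbf{Reg}_T=o(T^\alpha)$ for every $\alpha>0$ and every instance. We evaluate such strategies on instances of the following kind.

**Assumption 2.** *Uniqueness: there is exactly one optimal list $\pi^*$.*

In the analysis we number the arms so that $\pi^*=(1,\dots,m)$. The irrelevant arms are then those with $j>m$.

## 3 Lower Bounds for Regret

Let $E=\{(k,j):j\ne k\}$ be the set of slot–arm pairs outside $\pi^*$. It splits into $E_{\rm rel}$, where $j\le m$, and $E_{\rm irr}$, where $j>m$. Let $E(\pi)$ be the set of pairs of $E$ used by $\pi$. Following [15], for $e=(k,j)\in E$ we consider

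$$\Delta_e=Reg(k,j)=\min_{\pi:\,\pi(k)=j}Reg(\pi)>0.$$

A *plan* $y$ assigns a weight $y_\pi\ge0$ to each list $\pi\ne\pi^*$. It stands for playing $\pi$ about $y_\pi\log T$ times. Define

$$Reg(y)=\sum_\pi y_\pi Reg(\pi),\qquad w_e=\sum_{\pi:\,e\in E(\pi)}y_\pi,\qquad r_e=\frac2{w_e}.$$

The plan is *feasible* if all $w_e$ are positive and

$$\sum_{e\in E(\pi)}r_e\le Reg(\pi)^2\qquad\text{for all }\pi\neq\pi^*.\tag{1}$$

Let $C(A)$ be the minimum of $Reg(y)$ over feasible plans. The following implicit bound is known [4, 6, 9].

**Lemma 1.** *Under Assumptions 1 and 2, every uniformly good strategy satisfies $\liminf_{T\to\infty}\mathbf{Reg}_T/\log T\ge C(A)$.*

The bound is attained (Theorem 3), so $C(A)$ is the optimal regret coefficient. We compare it with the explicit sums

$$L_{\rm irr}=\sum_{e\in E_{\rm irr}}\frac2{\Delta_e},\qquad L_{\rm rel}=\sum_{e\in E_{\rm rel}}\frac2{\Delta_e},\qquad L(A)=L_{\rm irr}+L_{\rm rel}.$$

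**Theorem 1.** *Under Assumptions 1 and 2, for any number of arms,*

$$\max\Big\{L_{\rm irr},\ \frac{L_{\rm rel}}{103\,m^{2/5}}\Big\}\ \le\ C(A)\ \le\ L_{\rm irr}+L_{\rm rel}.$$

The substantial part is the lower bound involving $L_{\rm rel}$, which concerns learning the *order* of the relevant arms. For comparison, in our setting Theorem 2 of [15] gives the lower bound

$$\sum_{j>m,\ k\in S}\frac{2\,Reg(k,j)}{(\mu_{kk}-\mu_{kj})^2}.$$

This is at most $L_{\rm irr}$, because $Reg(k,j)\le\mu_{kk}-\mu_{kj}$ for $j>m$. It is suggested in [15] that this bound is attainable. That cannot hold in general, since for $N=m$ it vanishes while $C(A)>0$.

Our main result answers the question of the introduction.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $A'$ is obtained from $A$ by deleting any set of irrelevant arms, then*
$$C(A')\le104\,m^{2/5}\,C(A).$$

*(ii) For every $m\ge4$ there is an instance $A$ with $m+1$ arms such that deleting its irrelevant arm gives an instance $A'$ with*
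$$C(A')\ge\tfrac1{60}\,m^{2/5}\,C(A).$$

Since (i) will be deduced from Theorem 1, part (ii) also shows that the factor $m^{2/5}$ in Theorem 1 has the best possible order. We have not optimized the constants, and the effect appears at much smaller $m$ than they suggest.

**Example.** Let $m=11$. Arm $k\le11$ has mean $0$ in slots $k$ and $k+1$ and mean $-1$ in slot $k-1$, whenever these slots exist. Arm 12 has mean $-2$ in slot 1. All other means equal $-4m^3$. The optimal coefficient is at least $40$ without arm 12 and at most $37$ with it.

The same order of gain holds for click-type rewards. For Bernoulli rewards with unknown means in $(0,1)$, let $C^{\rm Ber}(A)$ be the infimum of $\limsup_T\mathbf{Reg}_T/\log T$ over uniformly good strategies.

**Corollary 1.** *Fix $\eta\in(0,1/2)$. If Assumption 2 holds and all means lie in $[\eta,1/2]$, then $\frac\eta4C(A)\le C^{\rm Ber}(A)\le\frac14C(A)$. For $m\ge4$, the supremum of $C^{\rm Ber}(A')/C^{\rm Ber}(A)$ over such instances and over deletions of irrelevant arms lies between $\eta m^{2/5}/60$ and $104m^{2/5}/\eta$.*

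We turn to the proofs.

**Proof of Lemma 1.** We give the standard argument in a form that also covers Corollary 1. Write $I$ for the Kullback–Leibler divergence between reward distributions with given means. Suppose that, for each $e\in E$, the value $\mu_e+\Delta_e$ is interior to the range of means and

$$I(\mu_e,\mu_e+\delta)\le\beta\delta^2/2\qquad\text{for }0\le\delta\le\Delta_e.\tag{2}$$

We show that $\liminf\mathbf{Reg}_T/\log T\ge C(A)/\beta$. Gaussian rewards have $\beta=1$.

Let $N_T(\cdot)$ count the plays of a list or a pair. The change-of-measure inequality [8, 9] states that, if $\pi^*$ is not optimal under means $\mu'$, then a uniformly good strategy satisfies

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{k,j}\mathbb EN_T(k,j)\,I(\mu_{kj},\mu'_{kj})\ge1.$$

We may assume that $\liminf\mathbf{Reg}_T/\log T$ is finite. Take a subsequence realizing it along which $\mathbb EN_T(\pi)/\log T\to y_\pi$ for all $\pi\ne\pi^*$. The lower limit then equals $Reg(y)$. Let $r$ correspond to the plan $\beta y$.

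Fix $\pi\ne\pi^*$ and numbers $\delta_e\in[0,\Delta_e]$, $e\in E(\pi)$, with sum $Reg(\pi)$. Raising these means by $\delta_e+\epsilon$ makes $\pi$ better than $\pi^*$. Letting $\epsilon\to0$ gives

$$\sum_{e\in E(\pi)}\delta_e^2/r_e\ge1.\tag{3}$$

Choosing a list that attains $\Delta_e$ and changing only $\mu_e$, we get $r_e\le\Delta_e^2$.

Now suppose that $R=\sum_{e\in E(\pi)}r_e$ exceeds $Reg(\pi)^2$ for some $\pi$. The numbers $\delta_e=Reg(\pi)r_e/R$ satisfy $\delta_e\le\sqrt{r_e}\le\Delta_e$ and violate (3). Hence $\beta y$ is feasible, and $Reg(y)\ge C(A)/\beta$. ∎

**Proof of Theorem 1.** Step 1 proves the upper bound. Step 2 represents lists by cycles and treats the irrelevant arms. Steps 3 and 4 treat the relevant arms.

**Step 1.** We use a weighted form of the Kiefer–Wolfowitz argument from optimal design [10]. Maximize

$$\sum_{e\in E}\frac2{\Delta_e}\log w_e-Reg(y)$$

over all plans. Since $Reg(\pi)>0$ for $\pi\ne\pi^*$, the maximum is attained, at a plan with all $w_e>0$. The first-order conditions are

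$$\sum_{e\in E(\pi)}\frac{r_e}{\Delta_e}\le Reg(\pi),\qquad\text{with equality if }y_\pi>0.$$

They imply (1), because $\Delta_e\le Reg(\pi)$ for $e\in E(\pi)$. Multiplying them by $y_\pi$ and summing gives $Reg(y)=\sum_ew_er_e/\Delta_e=L(A)$.

**Step 2.** The *exchange graph* has vertex set $S$, together with a vertex $0$ if $N>m$. A pair $e=(k,j)\in E$ is an arc $j\to k$ if $j\le m$, and an arc $0\to k$ if $j>m$. Its cost is $c_e=\mu_{kk}-\mu_{kj}$. If $N>m$, we also add *exit arcs* $k\to0$ of cost $0$, which represent dropping arm $k$ from the list. We put $r=0$ on exit arcs. Cycles are directed and simple. Sums such as $c(W)$ and $r(W)$ over a walk $W$ count arcs with multiplicity.

Performing the moves along a cycle $Z$ turns $\pi^*$ into a list $\pi$ with $E(\pi)=Z\cap E$ and $Reg(\pi)=c(Z)>0$. Conversely, take any list $\pi$, and add to $E(\pi)$ the exit arcs of the relevant arms missing from $\pi$. Every vertex then has equal in-degree and out-degree. So these arcs split into cycles, whose costs sum to $Reg(\pi)$.

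It follows that $\Delta_e$ is the least cost of a cycle through $e$; fix such a cycle $Z_e$. It also follows that any plan can be replaced by a plan $(y_Z)$ supported on cycles, without changing $w$ or $Reg(y)$.

Every closed walk splits into cycles, and $\sum c_i^2\le(\sum c_i)^2$ for positive $c_i$. Therefore a plan is feasible if and only if $r(Z)\le c(Z)^2$ for all cycles $Z$, and in that case

$$r(W)\le c(W)^2\ \text{ for every closed walk }W,\qquad\text{and}\qquad r_e\le\Delta_e^2\ \text{ for every }e\in E.\tag{4}$$

Fix a feasible plan supported on cycles. Since $w_er_e=2$, every $E'\subseteq E$ satisfies

$$\sum_{e\in E'}\frac2{\Delta_e}=\sum_Zy_Z\sum_{e\in Z\cap E'}\frac{r_e}{\Delta_e}.\tag{5}$$

A cycle $Z$ leaves vertex $0$ at most once, so it contains at most one arc $e\in E_{\rm irr}$. For that arc, $r_e/\Delta_e\le\Delta_e\le c(Z)$. Thus (5) gives $L_{\rm irr}\le Reg(y)$.

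We will twice use a standard fact about shortest paths. If arc weights have no negative cycle, there is a potential $\Phi$ such that adding $\Phi(u)-\Phi(v)$ to the weight of each arc $u\to v$ makes all weights nonnegative. This does not change the weight of any closed walk.

**Step 3.** Let $d(u,v)$ be the least cost of a closed walk visiting both $u$ and $v$, with $d(u,u)=0$. This is the roundtrip metric [5]. Let $B(u,t)=\{v:d(u,v)\le t\}$, and let $u_e$ be the tail of the arc $e$. Put $q=3m^{1/5}$. Call $e\in E_{\rm rel}$ *sparse* if $|B(u_e,3\Delta_e)|\le q$, and *dense* otherwise.

We divide the sparse arcs into groups. Among the arcs not yet grouped, choose a *leader* $e$ with the least $\Delta_e$. Its group consists of all ungrouped sparse arcs $f$ such that $Z_f$ shares a vertex with $Z_e$. Repeat until no sparse arc is left. The cycles of different leaders are vertex-disjoint.

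Let $g$ have the largest $\Delta_g$ in the group of $e$. For any $f$ in that group, the cycles $Z_g,Z_e,Z_f$ combine into a closed walk of cost at most $3\Delta_g$. So both ends of $f$ lie in $B(u_g,3\Delta_g)$. Since $E_{\rm rel}$ has no parallel arcs, the group has at most $q^2$ members. Therefore

$$\sum_{f\text{ sparse}}\frac2{\Delta_f}\le q^2\sum_{e\text{ leader}}\frac2{\Delta_e}.$$

At most one leader $e$ has a cycle through vertex $0$. For it, (4) gives $2/\Delta_e\le w_e\Delta_e\le Reg(y)$.

Let $\Lambda$ be the set of the other leaders. For $e\in\Lambda$, every arc $f$ of $Z_e$ belongs to $E$ and has $w_f\ge2/\Delta_f^2\ge2/\Delta_e^2$. Use a potential to replace $c$ by costs $\bar c\ge0$. By disjointness,

$$Reg(y)=\sum_Zy_Z\,\bar c(Z)\ \ge\ \sum_{e\in\Lambda}\sum_{f\in Z_e}w_f\bar c_f\ \ge\ \sum_{e\in\Lambda}\frac{2\,\bar c(Z_e)}{\Delta_e^2}=\sum_{e\in\Lambda}\frac2{\Delta_e}.$$

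Altogether,

$$\sum_{e\text{ sparse}}\frac2{\Delta_e}\le2q^2Reg(y)=18\,m^{2/5}Reg(y).\tag{6}$$

**Step 4.** The dense arcs are all close to a small set of vertices. We find this set by the greedy construction used for density nets [2]. Scan the dense arcs in order of increasing $\Delta_e$, and keep the ball $B(u_e,3\Delta_e)$ if it is disjoint from all balls kept so far. Let $H$ be the set of centers of the kept balls. Then

$$|H|\le(m+1)/q\le m^{4/5}/2.$$

The ball of any dense arc $e$ meets a kept ball of no larger radius, so $d(u_e,h)\le6\Delta_e$ for some $h\in H$. Adding $Z_e$, we obtain a closed walk through $e$ and $h$ of cost at most $7\Delta_e$.

The next lemma is the key estimate. It treats all scales of $\Delta_e$ at once, which avoids a logarithmic loss.

**Lemma 2.** *Let $r$ satisfy (4), let $E'\subseteq E$, and let $H$ be a set of $p$ vertices. Suppose that each $e\in E'$ lies on a closed walk of cost at most $D_e$ that visits a vertex $h(e)\in H$. Then every cycle $Z$ satisfies*

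$$\sum_{e\in Z\cap E'}\frac{r_e}{D_e}\le17\sqrt p\;c(Z).$$

**Proof.** We may assume $E'\neq\emptyset$. Reset $r$ to zero outside $E'$, which preserves (4). Put $\phi_e=r_e/D_e$ on $E'$ and $\phi_e=0$ elsewhere. By (4) we have $r_e\le D_e^2$ on $E'$, so $\phi_e\le\sqrt{r_e}$ on all arcs.

Let $\theta>0$ be the maximum of $\phi(Z)/c(Z)$ over cycles, attained at $Z_0$. Since $2\sqrt{64p+1}<17\sqrt p$, it suffices to derive a contradiction from $\theta\ge2\sqrt{64p+1}$.

The weights $c-\phi/\theta$ have no negative cycle. A potential therefore turns $c$ into costs $\bar c$ with

$$\bar c_e\ge\phi_e/\theta\ge0\ \text{ on all arcs},\qquad\bar c_e=\phi_e/\theta\ \text{ on }Z_0.$$

The equalities hold because both sides have the same sum over $Z_0$.

A *segment* is a finite run of consecutive arcs in the infinite repetition of $Z_0$. Call a segment $P$ *rich* if $\phi(P)^2>64p\,r(P)$. Rich segments exist, since for $\ell$ full turns the left side grows as $\ell^2$ and the right side as $\ell$. Let $P$ be a rich segment with the fewest arcs, and write it as $P'$ followed by one arc $e$. By minimality and the Cauchy–Schwarz inequality,

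$$\phi(P)\le\sqrt{64p\,r(P')}+\sqrt{r_e}\le\sqrt{(64p+1)\,r(P)}.$$

Proper subsegments of $P$ are not rich. Hence every subsegment $Q$ of $P$, including $P$ itself, satisfies

$$\bar c(Q)=\phi(Q)/\theta\le\tfrac12\sqrt{r(Q)}.\tag{7}$$

Fix $h\in H$ and $t>0$. Consider the occurrences in $P$ of arcs $e\in E'$ with $h(e)=h$ and $D_e\le t$. If there are any, let $Q$ run from the first to the last of them, inclusive. Because $\bar c\ge0$, the closed walks in the hypothesis contain a walk from $h$ to the start of $Q$ and a walk from the end of $Q$ to $h$, each of $\bar c$-cost at most $t$. Close up $Q$ with these two walks. By (4) and (7),

$$\sqrt{r(Q)}\le\bar c(Q)+2t\le\tfrac12\sqrt{r(Q)}+2t,$$

so $r(Q)\le16t^2$.

Let $\rho(t)$ be the sum of $r_e$ over all occurrences in $P$ of arcs $e\in E'$ with $D_e\le t$. Summing over $h$, we get $\rho(t)\le\min\{16pt^2,\ r(P)\}$. With $t_0=\sqrt{r(P)/(16p)}$,

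$$\phi(P)=\int_0^\infty\frac{\rho(t)}{t^2}\,dt\le16p\,t_0+\frac{r(P)}{t_0}=8\sqrt{p\,r(P)}.$$

This contradicts the richness of $P$. ∎

Apply Lemma 2 to the dense arcs with $D_e=7\Delta_e$, and substitute the result into (5):

$$\sum_{e\text{ dense}}\frac2{\Delta_e}\le119\sqrt{|H|}\;Reg(y)\le85\,m^{2/5}Reg(y).$$

Together with (6), this gives $L_{\rm rel}\le103\,m^{2/5}Reg(y)$ and completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** (i) Deleting irrelevant arms removes some terms of $L$ and can only increase the remaining $\Delta_e$. By Theorem 1,

$$C(A')\le L(A')\le L(A)\le(1+103\,m^{2/5})\,C(A)\le104\,m^{2/5}C(A).$$

(ii) Put $q=\lfloor(m/4)^{1/5}\rfloor$, $K=q^4$ and $M=4m^3$. Since $K(2q+1)+1\le4q^5\le m$, we can choose distinct slots

$$v_0,\dots,v_K,\qquad x_{b,i},\ x'_{b,i}\qquad(1\le b\le K,\ 1\le i\le q).$$

Set $\mu_{kk}=0$ and $\mu_e=-c_e$, so that the instance is specified by its arc costs. The *cheap* arcs are the following, for all $b,i,l$:

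- forward arcs $v_{b-1}\to x_{b,i}$, $\ x_{b,i}\to x'_{b,l}$ and $x'_{b,l}\to v_b$, of cost $0$;
- back arcs $v_b\to v_{b-1}$, of cost $1$;
- the entry arc $0\to v_0$, which places arm $m+1$ in slot $v_0$, of cost $q^2$.

All other arcs of $E$ are *expensive* and have cost $M$. The arcs of cost zero form an acyclic graph, so $(1,\dots,m)$ is the unique optimal list.

Among cheap arcs, any passage from one block $b$ to the next goes through $v_b$. Hence a cycle without expensive arcs is of one of two kinds:

- a *block cycle* $v_{b-1}\to x_{b,i}\to x'_{b,l}\to v_b\to v_{b-1}$, of cost $1$;
- a *shift*, which consists of the entry arc, at most $3K$ forward arcs and an exit arc, and has cost $q^2$.

*Without arm $m+1$.* Call the $Kq^2$ arcs $x_{b,i}\to x'_{b,l}$ *middle* arcs. Each has $\Delta_e=1$, so $w_e\ge2$ in any feasible plan. A block cycle costs $1$ and contains one middle arc. There are no shifts, so every other cycle costs at least $M\ge m$. Thus each cycle costs at least the number of its middle arcs, and

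$$C(A')\ge2Kq^2=2q^6.$$

*With arm $m+1$.* We build a plan from three parts.

1. For each pair $(i,l)$, give weight $8$ to the shift that passes through $x_{b,i}$ and $x'_{b,l}$ in every block and exits at $v_K$. These shifts cost $8q^2\cdot q^2$ in total.
2. In each block, give weight $8$ to one block cycle. This costs $8K$.
3. For each expensive arc, add weight $2m/M^2$ to the cycle of length two containing it. There are at most $m^2$ such arcs and each such cycle costs at most $2M$, so this part costs at most $4m^3/M=1$.

Now $r_e\le1/4$ on cheap arcs, and $r_e\le M^2/m$ on all arcs. A block cycle has $r(Z)\le1=c(Z)^2$. A shift has $r(Z)\le(3K+1)/4\le K=c(Z)^2$. Any other cycle contains an expensive arc and has at most $m$ arcs of $E$, so $r(Z)\le M^2\le c(Z)^2$. The plan is therefore feasible, and

$$C(A)\le16q^4+1\le17q^4.$$

Finally, $q\ge\frac12(m/4)^{1/5}$ gives $C(A')/C(A)\ge2q^2/17\ge m^{2/5}/60$. ∎

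**Verification of the Example.** Without arm 12, the two arcs $e,f$ of each of the ten adjacent swaps satisfy $2/w_e+2/w_f\le1$, so $w_e+w_f\ge8$. Every cycle costs at least half the number of such arcs it contains. This gives the lower bound $40$.

With arm 12, give weight $3$ to each adjacent swap and to the cycle $0\to1\to\dots\to11\to0$. Treat the expensive arcs as in part 3 above. A swap has $r\le\frac13+\frac23=1$. A shift costs $2$ and has $r\le\frac23+\frac{10}3=4$. So the plan is feasible, and it costs at most $30+6+1=37$. ∎

**Proof of Corollary 1.** For $e=(k,j)$, consider replacing arm $k$ by arm $j$ if $j>m$, or swapping the two arms if $j\le m$. In both cases we obtain $\mu_e+\Delta_e\le1-\eta$. The Bernoulli divergence satisfies $I(x,x')\le(x-x')^2/(x'(1-x'))$, so (2) holds with $\beta=4/\eta$. The proof of Lemma 1 gives the lower bound.

Replacing every mean $\mu$ by $s\mu+b$, with $s>0$, divides $C$ by $s$. Doubled Bernoulli rewards are sub-Gaussian with variance proxy $1$. Theorem 3 below gives them a coefficient of at most $C(A)/2$, which is $C(A)/4$ in the original units.

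The last claim follows from Theorem 2, because the map $\mu\mapsto\frac12+s\mu$ with small $s$ moves the construction into $[\eta,1/2]$ and preserves the ratio $C(A')/C(A)$. ∎

**Remark.** A large gain requires moving many arms at once. Suppose that a feasible plan for $A$ uses only lists differing from $\pi^*$ in at most $s$ slots. Each of its cycles satisfies

$$\sum_{e\in Z\cap E}r_e/\Delta_e\le\sum_{e\in Z\cap E}\sqrt{r_e}\le\sqrt s\,c(Z).$$

By (5), $C(A')\le L(A)\le\sqrt s\,Reg(y)$. So a gain by a factor $\gamma$ needs lists that change at least $\gamma^2$ slots, although by Step 2 one irrelevant arm per list always suffices.

Taking $s=m$ gives the simpler estimate $L\le\sqrt m\,C$. For general semi-bandits with actions of size at most $m$, the ratio $L/C$ can be as large as $\sqrt m$. Take an optimal singleton, $m$ singletons of regret $1$, and the union of these $m$ singletons with regret $\sqrt m$. Weight $2$ on the union is feasible and costs $2\sqrt m$, while $L=2m$. The exponent $2/5$ thus depends on the structure of lists.

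## 4 Asymptotically Optimal Algorithm

General strategies attaining Graves–Lai bounds are known [3, 9]. For completeness we give one whose analysis needs neither uniqueness nor continuity of the optimal plan. It estimates the instance, tests a candidate list, and falls back to a safe method if the test fails, in the manner of [12].

The algorithm keeps *pilot* and *test* observations separately and accumulates both over epochs. Plans for an estimated instance are defined relative to its own optimal list, which receives weight zero. By UCB we mean the usual upper confidence bound strategy that treats each list as a single arm with variance proxy $m$. On any fixed instance its regret over $\tau$ steps is $O(\log\tau)$.

**Algorithm 1.** For epochs $n=1,2,\dots$:

1. Bring the number of pilot plays of every list up to $\lceil\sqrt n\rceil$. Let $\tilde A_n$ consist of the pilot averages, and let $\hat\pi_n$ be an optimal list for $\tilde A_n$.
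2. If that list is unique, let $y^n$ be the cheapest feasible plan for $\tilde A_n$ (of least norm in case of ties), with its entries truncated at $n$. Otherwise let $y^n=0$.
3. Make just enough further test plays that each list $\pi$ has at least $1+\sum_{i\le n}(1+i^{-1/8})y^i_\pi$ of them, and $\hat\pi_n$ has at least $n^2$.
4. Let $\nu_{kj}$ and $\hat\mu_{kj}$ be the number and the average of the test observations of $(k,j)$. For $\pi\ne\hat\pi_n$, put $\hat g(\pi)=\sum_k(\hat\mu_{k\hat\pi_n(k)}-\hat\mu_{k\pi(k)})$. Let $\sigma^2(\pi)$ be the sum of $1/\nu_{kj}$ over the pairs used by exactly one of the two lists.
5. If $\hat g(\pi)\ge\sigma(\pi)\sqrt{2(n+2\log n)}$ for all $\pi\ne\hat\pi_n$, play $\hat\pi_n$ for $\lceil e^n\rceil$ steps. Otherwise run a fresh copy of UCB for $\lceil e^n\rceil$ steps.

**Theorem 3.** *Suppose the rewards are independent and sub-Gaussian with variance proxy $1$. Then Algorithm 1 is uniformly good, and under Assumption 2 it satisfies $\limsup_T\mathbf{Reg}_T/\log T\le C(A)$. In particular, under Assumptions 1 and 2, $\mathbf{Reg}_T/\log T\to C(A)$.*

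**Proof.** Constants below may depend on $A$. Step $T$ belongs to an epoch $n\le\log T+1$, so it suffices to prove three claims about expected regret.

- *Step A.* On every instance, the plays of $\hat\pi_n$ in line 5 cost $O(1)$ in total, and the first $n$ epochs cost $O(n^2)$.
- *Step B.* Under Assumption 2, the pilot and test plays of the first $n$ epochs cost at most $(C(A)+o(1))n$.
- *Step C.* Under Assumption 2, the runs of UCB cost $O(1)$ in total.

**Proof of Step A.** Condition on all pilot observations. The test counts are then deterministic, and $\hat g(\pi)$ is sub-Gaussian around its true value with variance proxy $\sigma^2(\pi)$. A suboptimal $\hat\pi_n$ therefore passes the comparison with an optimal list with probability at most $e^{-n}n^{-2}$. Multiplying by $O(e^n)$ and summing over $n$ proves the first claim.

The first $n$ epochs contain $O(n^2)$ pilot and test plays, and a run of UCB in epoch $i$ costs $O(i)$. This proves the second claim.

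**Proof of Step B.** Call epoch $i$ *accurate* if all its pilot averages are within $i^{-1/6}$ of the true means. This fails with probability $O(\exp(-i^{1/6}/2))$.

In an accurate epoch with $i$ large, $\hat\pi_i=\pi^*$, and the estimated regret of every other list is within a factor $1\pm O(i^{-1/6})$ of the true one. Multiplying a plan by $\lambda$ divides the left side of (1) by $\lambda$. So a feasible plan for either of $A$ and $\tilde A_i$ becomes feasible for the other after multiplication by $1+O(i^{-1/6})$.

It follows that the cheapest plan for $\tilde A_i$ has true cost at most $C(A)+O(i^{-1/6})$. In particular its entries are bounded, and for large $i$ they are not truncated. It also follows that, entrywise,

$$(1+i^{-1/8})\,y^i\ge(1+\tfrac12i^{-1/8})\,z^i\quad\text{for some plan }z^i\text{ feasible for }A.\tag{8}$$

After $n$ epochs, the number of test plays of a list $\pi\ne\pi^*$ is at most

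$$2+\sum_{i\le n}(1+i^{-1/8})y^i_\pi+\sum_{i\le n}i^2\,\mathbf 1\{\hat\pi_i=\pi\}.$$

Inaccurate epochs and the finitely many early epochs contribute $O(1)$ to the expected cost of these plays. The other epochs contribute at most $(C(A)+o(1))n$. The pilot plays cost $O(\sqrt n)$.

**Proof of Step C.** With probability $1-O(n^{-3})$, all epochs in $[\sqrt n,n]$ are accurate. Condition on pilot observations for which this holds, and let $n$ be large.

The feasible plans form a convex set. By (8), the test counts of the lists are therefore at least $(n+n^{7/8}/3)\,z$ for some feasible plan $z$. Hence, for $\pi\ne\pi^*$,

$$\sigma^2(\pi)\le\frac{Reg(\pi)^2}{2(n+n^{7/8}/3)}+\frac m{n^2}.$$

The threshold in line 5 is then at most $(1-n^{-1/8}/8)Reg(\pi)$. The statistic $\hat g(\pi)$ has mean $Reg(\pi)$ and variance proxy $O(1/n)$, so the test fails with conditional probability at most $\exp(-\Omega(n^{3/4}))$.

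Thus UCB is run in epoch $n$ with probability $O(n^{-3})$, at expected cost $O(n)$. The sum over $n$ is finite. ∎

## 5 Conclusion

With non-equivalent plays and unrelated arm–slot means, the optimal regret is not monotone in the set of irrelevant arms. One spare arm can make the order of the relevant arms much cheaper to learn. The largest possible gain is $\Theta(m^{2/5})$, whether one spare arm or arbitrarily many are added. This holds for Gaussian rewards and for Bernoulli rewards with means in $[\eta,1/2]$. The exponent balances the number $q^2$ of pairs inside a cluster of $q$ slots against the saving $\sqrt{m/q}$ from exploring all clusters at once. The sharp constant, and the smallest number of slots at which an irrelevant arm can help, remain open.
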